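# Strong convergence of an anchored forward–backward penalty method for variational inequalities in smooth uniformly convex Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Guan and Song studied a forward–backward penalty method for the inclusion $0\in A(x)+N_C(x)$ in a Banach space, where $A$ and $A+N_C$ are maximal monotone and a solution exists. Under a Fenchel summability assumption, they showed that weak cluster points of the averaged iterates are solutions. We add a slowly vanishing anchor term and prove that, in their setting, the iterates themselves converge in norm to the generalized projection of the anchor onto the solution set. Neither strong monotonicity nor weak continuity of the duality mapping is needed. With smaller steps, the result extends to every smooth uniformly convex space and to nonsmooth penalties of at most quadratic growth. The summability assumption is replaced by a weaker, averaged condition at one solution. For monotone anchor and penalty parameters, this condition is sharp over classes of smooth penalties. For the original method, the theorems on averages and on strongly monotone operators hold without the Fenchel assumption when the penalty parameters tend to infinity.

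**MSC:** 47H05; 47J25; 65K15; 90C25

**Keywords:** Banach space; Forward–backward splitting; Penalization; Tikhonov regularization; Maximal monotone operators; Strong convergence

## 1 Introduction

Let $X$ be a real, smooth and uniformly convex Banach space with dual $X^*$ and normalized duality mapping $J$. Let $A:X\rightrightarrows X^*$ be maximal monotone. Let $\Psi:X\to[0,+\infty)$ be convex and continuous, with $C=\{\Psi=0\}\neq\emptyset$. We seek $x\in X$ such that

$$0\in A(x)+N_C(x),\tag{1}$$

where $N_C$ is the normal cone to $C$, and we write $\mathcal S$ for the solution set. Penalty methods solve (1) using resolvents of $A$ and subgradients of $\Psi$, without projecting onto $C$.

In a Hilbert space, Attouch, Czarnecki and Peypouquet [3] introduced a forward–backward splitting (FBS) method of this kind, with step sizes $\lambda_n$ and penalty parameters $\beta_n$. They used the Fenchel conjugate assumption

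$$\sum_{n=1}^{\infty}\lambda_n\beta_n\Big[\Psi^*\Big(\frac{p^*}{\beta_n}\Big)-\sigma_C\Big(\frac{p^*}{\beta_n}\Big)\Big]<+\infty\qquad\forall p^*\in R(N_C),\tag{2}$$

which originates in [2]. Here $\Psi^*$ is the conjugate of $\Psi$, $\sigma_C$ is the support function of $C$, and $R(N_C)$ is the range of $N_C$. For general $A$ they obtained weak convergence of weighted averages. For subdifferentials, the iterates converge weakly under further conditions on the parameters [3, 15].

Guan and Song [11] carried the method over to spaces in which the Lyapunov distance $W(x,y)=\|x\|^2-2\langle Jx,y\rangle+\|y\|^2$ satisfies

$$cW(x,y)\ge\|x-y\|^2\qquad\forall x,y\in X\tag{3}$$

for some $c>0$. Their iteration is

$$x_{n+1}=(cJ+\lambda_nA)^{-1}\big(cJx_n-\lambda_n\beta_n\nabla\Psi(x_n)\big).\tag{4}$$

They assume (2), a Lipschitz gradient $\nabla\Psi$, $\{\lambda_n\}\in\ell^2\setminus\ell^1$ and an upper bound on $\lambda_n\beta_n$. They prove that weak cluster points of the weighted averages lie in $\mathcal S$ [11, Theorem 3.2]. Norm convergence is obtained for strongly monotone $A$ [11, Theorem 3.3]. Weak convergence is obtained for subdifferentials if $J$ is weakly continuous, $\beta_{n+1}-\beta_n$ is bounded above and $\inf\lambda_n\beta_n>0$ [11, Theorem 4.1]. Condition (3) excludes $L^p$ for $p>2$.

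The closest recent results are set in Hilbert spaces. Boţ, Chenchene, Csetnek and Hulett prove weak convergence of the iterates for bilevel minimization [5], and weak convergence of averages for hierarchical variational inequalities [6]. Qu, Staudigl and Peypouquet [16] add a Tikhonov term and prove strong convergence to the least-norm solution, provided that this solution is an interior point of $\operatorname{dom}A$. These papers also treat inertia and more general splittings, which we do not consider.

For general $A$, the iterates of (4) need not converge. If $A$ is the rotation of the Euclidean plane through a right angle, $c=1$ and $\Psi=0$, then $\|x_{n+1}\|^2=\|x_n\|^2/(1+\lambda_n^2)$. For $x_1\ne0$ and $\{\lambda_n\}\in\ell^2\setminus\ell^1$, the iterates circle the only solution at a distance bounded away from zero. We therefore fix an anchor $w\in X$ and study

$$x_{n+1}=\big((1+\lambda_n\varepsilon_n)cJ+\lambda_nA\big)^{-1}\big(cJx_n+\lambda_n\varepsilon_n\,cJw-\lambda_n\beta_ng_n\big),\qquad g_n\in\partial\Psi(x_n),\tag{5}$$

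where $\varepsilon_n\downarrow0$ and $\sum\lambda_n\varepsilon_n=+\infty$. Each step still uses one resolvent and one subgradient. For $w=0$ and smooth $\Psi$, (5) differs from (4) in one scalar coefficient.

Our main result, Theorem 3.1, gives norm convergence of (5) under a step size restriction and an averaged condition on the behavior of $\Psi$ near one solution. The assumptions of [11] imply these conditions (Corollary 3.1). In contrast with [16], no interior point of $\operatorname{dom}A$ is required, even in a Hilbert space. The increments of $\beta_n$ are unrestricted. With smaller steps, the theorem covers all $L^p$ spaces, $1<p<\infty$. Theorem 5.1 shows that, for monotone $\{\beta_n\}$ and $\{\varepsilon_n\}$, the averaged condition is sharp over natural classes of problems.

Anchoring and iterative regularization are classical [4, 7, 12]. Their combination with penalties, and their Banach space versions, are treated in [1, 18]. There the usual analysis follows a path of regularized solutions and restricts the increments of the parameters. Without a penalty, Kohsaka and Takahashi [14] anchored the proximal method in the dual space, with step sizes tending to infinity. Cominetti, Peypouquet and Sorin [10] showed that bounded variation of a vanishing, nonintegrable Tikhonov parameter suffices for monotone flows in Hilbert spaces. Our proof uses neither a regularization path nor nonexpansiveness of resolvents. It applies the averaging argument of [3, 11] with weights generated by the anchor, and then bounds the error of the last iterate in terms of these averages.

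Except in Sect. 4, we assume, as in [11], that $A+N_C$ is maximal monotone and $\mathcal S\ne\emptyset$. Section 2 contains notation and two lemmas. Section 3 proves the main theorem. Section 4 treats minimization without a qualification condition, and Sect. 5 proves sharpness. Section 6 returns to the original iteration (4).

## 2 Preliminaries

Fix $c>0$ and put $h=\frac c2\|\cdot\|^2$, so that $\nabla h=cJ$. We use the rescaled Lyapunov distance

$$D(y,x)=h(y)-h(x)-\langle cJx,y-x\rangle=\tfrac c2W(x,y).$$

It is convex and continuous in $y$, and $D(y,x)\ge\frac c2(\|x\|-\|y\|)^2$. It is also continuous in $x$, because $J$ is norm-to-weak continuous. Condition (3) reads $D(y,x)\ge\frac12\|x-y\|^2$. It implies uniform convexity, so the spaces of [11] are among ours. Direct expansion gives

$$\langle cJa-cJx,x-y\rangle=D(y,a)-D(y,x)-D(x,a).\tag{6}$$

We use the following standard facts.

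* For $s,\lambda>0$, the operator $(sJ+\lambda A)^{-1}$ is single-valued and defined on all of $X^*$ [17].
* If $D(u,x_n)\to0$, then $\|x_n-u\|\to0$ [13].
* On a nonempty closed convex set $Q$, the function $D(\cdot,w)$ has a unique minimizer $\Pi_Qw$, the generalized projection of $w$ [1]. In particular, $\Pi_Q0$ is the element of least norm.
* If $\nabla\Psi$ is $L$-Lipschitz, then by [11, Lemma 3.1], for all $x,y\in X$,

$$\begin{aligned}\Psi(y)&\le\Psi(x)+\langle\nabla\Psi(x),y-x\rangle+\tfrac L2\|y-x\|^2,\\ \langle\nabla\Psi(x)-\nabla\Psi(y),x-y\rangle&\ge\tfrac1L\|\nabla\Psi(x)-\nabla\Psi(y)\|^2.\end{aligned}\tag{7}$$

The conjugate of $h$ is $h^*=\frac1{2c}\|\cdot\|^2$. Define

$$\rho(t)=\sup\big\{h^*(\xi+\zeta)-h^*(\xi)-\langle\zeta,\nabla h^*(\xi)\rangle:\ \|\xi\|\le1,\ \|\zeta\|\le t\big\}.$$

Since $X^*$ is uniformly smooth, $\nabla h^*$ is uniformly continuous on bounded sets [9]. Hence $\rho(t)=o(t)$ as $t\to0$. For $X=L^p$, one has $\rho(t)=O(t^{\min\{2,\,p/(p-1)\}})$.

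Given positive numbers $\alpha_n$, set $P_0=1$ and $P_n=(1+\alpha_n)P_{n-1}$. For a sequence $\{a_n\}$ of scalars or vectors, put

$$\mathcal M_k[a_n]=\frac1{P_k-1}\sum_{n=1}^k\alpha_nP_{n-1}a_n.\tag{8}$$

This is a convex combination, because $\alpha_nP_{n-1}=P_n-P_{n-1}$.

**Lemma 2.1** *Suppose $\sum\alpha_n=+\infty$. Then $P_k\to+\infty$. If a real sequence satisfies $a_n\to0$ or $\sum\alpha_n|a_n|<+\infty$, then $\mathcal M_k[a_n]\to0$.*

*Proof* We have $P_k\ge1+\sum_{n\le k}\alpha_n$. So the weight of each fixed index tends to zero, which settles the case $a_n\to0$. The other case follows by dominated convergence, since $P_{n-1}/(P_k-1)\le P_1/(P_1-1)$ for $n\le k$. □

Let $u\in C$, and let $f$ be proper, lower semicontinuous and convex, with $f(u)=0$ and $f\ge0$ on $C$. The *gap function* of $(u,f)$ is

$$G(\beta)=\sup_{\|x-u\|\le1}\{-f(x)-\beta\Psi(x)\},\qquad\beta\ge0.\tag{9}$$

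**Lemma 2.2** *The function $G$ is finite, nonnegative and nonincreasing, and $G(\beta)\to0$ as $\beta\to+\infty$. Moreover,*

$$-f(x)-\beta\Psi(x)\le G(\beta)\max\{1,\|x-u\|\}\qquad\forall x\in X.\tag{10}$$

*Proof* The first three properties hold because $f$ is bounded below on bounded sets, $f(u)=\Psi(u)=0$, and $\Psi\ge0$.

Suppose $G(j)>\delta>0$ for all $j\in\mathbb N$. Choose $y_j$ with $\|y_j-u\|\le1$ and $f(y_j)+j\Psi(y_j)\le-\delta$. Then $\Psi(y_j)\le G(0)/j$ and $f(y_j)\le-\delta$. By weak lower semicontinuity, a weak cluster point $y$ satisfies $y\in C$ and $f(y)\le-\delta$. This is a contradiction.

For $\|x-u\|>1$, inequality (10) follows by evaluating the concave function $-f-\beta\Psi$, which vanishes at $u$, at the point $u+(x-u)/\|x-u\|$. □

## 3 The anchored FBS method for variational inequalities

**Iterative Method 3.1** *Given $x_1,w\in X$, generate $\{x_n\}$ by (5). The parameters $\lambda_n,\beta_n,\varepsilon_n$ are positive and satisfy both of the following conditions.*

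* **(P1)** *$\{\varepsilon_n\}$ is nonincreasing, $\varepsilon_n\to0$ and $\sum\lambda_n\varepsilon_n=+\infty$.*
* **(P2)** *Either $C=X$, or $\sum_{n:\,\beta_n\le B}\lambda_n<+\infty$ for every $B>0$.*

*In addition, one of the following conditions holds.*

* **(H1)** *Inequality (3) holds, $\Psi$ has an $L$-Lipschitz gradient, and $\bar\mu:=\sup_n\lambda_n\beta_n<2/L$. In this case put $\theta=\min\{1,\frac2{L\bar\mu}-1\}$.*
* **(H2)** *There is $L>0$ such that $\|g\|\le L(1+\|x\|)$ for all $x\in X$ and $g\in\partial\Psi(x)$, and $\rho(\lambda_n\beta_n)=o(\lambda_n\varepsilon_n)$. In this case put $\theta=1$.*

From now on $\alpha_n=\lambda_n\varepsilon_n$ and $\mu_n=\lambda_n\beta_n$, and the means (8) are formed with these $\alpha_n$. Our substitute for (2) is the *gap condition*

$$\lim_{k\to\infty}\mathcal M_k\Big[\frac{G(\theta\beta_n)}{\varepsilon_n}\Big]=0,\tag{G}$$

imposed on a single gap function that is specified in each theorem.

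*Remark 3.1* Condition (P2) holds whenever $\beta_n\to+\infty$. By Lemma 2.1, (G) holds if $G(\theta\beta_n)=o(\varepsilon_n)$. It also holds if $\sum\lambda_nG(\theta\beta_n)<+\infty$.

*Remark 3.2* Condition (H1) is the setting of [11]. The step size bound is printed there as $\lambda_n\beta_n<2c/L$, but the proof of [11, Proposition 3.2] requires $\sup\lambda_n\beta_n<2/L$. We always read the assumptions of [11] in this way. The bound on subgradients in (H2) says that $\Psi$ grows at most quadratically.

We call $(y,f)$ a *test pair* if $y\in C$, the function $f$ is proper, lower semicontinuous and convex, $f(y)=0$, and

$$f(x)\le\langle x^*,x-y\rangle\qquad\text{whenever }x^*\in A(x).$$

By monotonicity, $(y,\langle v^*,\cdot-y\rangle)$ is a test pair for $y\in C$ and $v^*\in A(y)$.

In the next three propositions, $\{x_n\}$ is generated by Iterative Method 3.1. Their proofs use neither the maximality of $A+N_C$ nor $\mathcal S\ne\emptyset$. By (5), the vector $v_n^*$ defined by

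$$\lambda_nv_n^*=cJx_n-cJx_{n+1}+\alpha_n(cJw-cJx_{n+1})-\mu_ng_n$$

belongs to $A(x_{n+1})$.

**Proposition 3.1** *There are numbers $\eta_n\ge0$ with $\eta_n\to0$ such that, for all $y\in C$ and $n\ge1$,*

$$\begin{aligned}&(1+\alpha_n)D(y,x_{n+1})-D(y,x_n)+\lambda_n\big[\langle v_n^*,x_{n+1}-y\rangle+\theta\beta_n\Psi(x_{n+1})\big]\\&\qquad\le\alpha_n\big[D(y,w)-D(x_{n+1},w)+e_n\big],\end{aligned}\tag{11}$$

*where $e_n=\eta_n(2+\|x_n\|+\|x_{n+1}\|)^2$. Under (H1), one can take $\eta_n=0$.*

*Proof* Two applications of (6) give

$$\begin{aligned}&(1+\alpha_n)D(y,x_{n+1})-D(y,x_n)+\lambda_n\langle v_n^*,x_{n+1}-y\rangle\\&\qquad=\alpha_n\big[D(y,w)-D(x_{n+1},w)\big]+\mu_n\langle g_n,y-x_{n+1}\rangle-D(x_{n+1},x_n).\end{aligned}\tag{12}$$

It therefore suffices to prove

$$\mu_n\langle g_n,y-x_{n+1}\rangle-D(x_{n+1},x_n)\le-\theta\mu_n\Psi(x_{n+1})+\alpha_ne_n.\tag{13}$$

Put $d_n=x_{n+1}-x_n$. Since $\Psi(y)=0$, convexity gives $\langle g_n,y-x_n\rangle\le-\Psi(x_n)$.

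Assume (H1). The first inequality in (7) yields

$$\langle g_n,y-x_{n+1}\rangle\le-\Psi(x_n)-\langle g_n,d_n\rangle\le-\Psi(x_{n+1})+\tfrac L2\|d_n\|^2.$$

Since $\nabla\Psi(y)=0$, the second yields

$$\langle g_n,y-x_{n+1}\rangle\le-\tfrac1L\|g_n\|^2+\|g_n\|\|d_n\|\le\tfrac L4\|d_n\|^2.$$

Combining these estimates with weights $\theta$ and $1-\theta$, we get

$$\mu_n\langle g_n,y-x_{n+1}\rangle\le-\theta\mu_n\Psi(x_{n+1})+\tfrac14(1+\theta)L\mu_n\|d_n\|^2.$$

The last term is at most $\frac12\|d_n\|^2\le D(x_{n+1},x_n)$. So (13) holds with $e_n=0$.

Assume (H2). Since $\Psi(x_{n+1})\le\Psi(x_n)+\langle g_{n+1},d_n\rangle$, we have

$$\mu_n\langle g_n,y-x_{n+1}\rangle\le-\mu_n\Psi(x_{n+1})+\langle\zeta,d_n\rangle,\qquad\zeta=\mu_n(g_{n+1}-g_n).$$

Put $\xi=cJx_n$ and $R=\max\{c,L\}(2+\|x_n\|+\|x_{n+1}\|)$. Then $\|\xi\|\le R$, $\|\zeta\|\le\mu_nR$ and $x_n=\nabla h^*(\xi)$. The Fenchel–Young inequality and the 2-homogeneity of $h^*$ give

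$$\begin{aligned}\langle\zeta,d_n\rangle-D(x_{n+1},x_n)&=\langle\xi+\zeta,x_{n+1}\rangle-h(x_{n+1})-h^*(\xi)-\langle\zeta,x_n\rangle\\&\le h^*(\xi+\zeta)-h^*(\xi)-\langle\zeta,\nabla h^*(\xi)\rangle\le R^2\rho(\mu_n).\end{aligned}$$

Thus (13) holds with $\eta_n=\max\{c,L\}^2\rho(\mu_n)/\alpha_n$, which tends to zero. □

The averages

$$\bar x_k=\mathcal M_k[x_{n+1}]$$

appear only in the proofs. The method does not compute them.

**Proposition 3.2** *Suppose that $\{x_n\}$ is bounded, and let $(y,f)$ be a test pair. Then every weak cluster point $z$ of $\{\bar x_k\}$ satisfies $z\in C$ and $f(z)\le0$.*

*Proof* Put $b_n=\varepsilon_nP_{n-1}D(y,x_n)\ge0$. Since $\varepsilon_{n+1}\le\varepsilon_n$, we have $\varepsilon_nP_nD(y,x_{n+1})\ge b_{n+1}$. Multiplying (11) by $\varepsilon_nP_{n-1}$ therefore gives

$$\alpha_nP_{n-1}\big[f(x_{n+1})+\theta\beta_n\Psi(x_{n+1})\big]\le b_n-b_{n+1}+\alpha_nP_{n-1}\,\varepsilon_n\big[D(y,w)+e_n\big].$$

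Sum over $n\le k$ and divide by $P_k-1$. Since $\varepsilon_n[D(y,w)+e_n]\to0$, Lemma 2.1 implies

$$\limsup_{k\to\infty}\mathcal M_k\big[f(x_{n+1})+\theta\beta_n\Psi(x_{n+1})\big]\le0.\tag{14}$$

By convexity, $\limsup f(\bar x_k)\le0$, and hence $f(z)\le0$.

To prove $z\in C$, we may assume $C\neq X$. As $f$ is bounded below on bounded sets, (14) gives a constant $K$ with $\mathcal M_k[\beta_n\Psi(x_{n+1})]\le K$ for all $k$. Under (H1) or (H2), $K'=\sup_n\Psi(x_n)$ is finite. For every $B>0$,

$$\Psi(\bar x_k)\le\mathcal M_k[\Psi(x_{n+1})]\le\frac KB+K'\mathcal M_k\big[\mathbf 1_{\{\beta_n\le B\}}\big].$$

The last mean tends to zero by Lemma 2.1, because $\sum_{\beta_n\le B}\alpha_n\le\varepsilon_1\sum_{\beta_n\le B}\lambda_n<+\infty$. Hence $\Psi(z)\le K/B$ for every $B$, and $z\in C$. □

**Proposition 3.3** *Let $(u,f)$ be a test pair with $f\ge0$ on $C$, and suppose that its gap function satisfies (G). Then $\{x_n\}$ is bounded, and*

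$$\limsup_{k\to\infty}D(u,x_k)\le D(u,w)-\liminf_{k\to\infty}D(\bar x_k,w).\tag{15}$$

*Proof* Put $s_n=D(u,x_n)$ and $\chi_n=G(\theta\beta_n)/\varepsilon_n$. By (10) and (11),

$$(1+\alpha_n)s_{n+1}-s_n\le\alpha_n\big[\chi_n\max\{1,\|x_{n+1}-u\|\}+e_n+D(u,w)-D(x_{n+1},w)\big].$$

Multiply by $P_{n-1}$ and sum. This gives

$$s_{k+1}\le\frac{s_1}{P_k}+\Big(1-\frac1{P_k}\Big)\mathcal M_k\big[\chi_n\max\{1,\|x_{n+1}-u\|\}+e_n+D(u,w)-D(x_{n+1},w)\big].\tag{16}$$

Let $m_k=1+\max_{n\le k+1}s_n$. Since $\|x_n\|\le\|u\|+\sqrt{2s_n/c}$, there is a constant $K$, independent of $k$, such that

$$\max\{1,\|x_{n+1}-u\|\}\le K\sqrt{m_k},\qquad e_n\le K\eta_nm_k\qquad(n\le k).$$

For all large $k$, we have $\mathcal M_k[\chi_n]\le1$ and $K\mathcal M_k[\eta_n]\le\frac12$. For these $k$, (16) yields

$$s_{k+1}\le s_1+D(u,w)+K\sqrt{m_k}+\tfrac12m_k.$$

If $\{s_n\}$ were unbounded, we would have $m_k\to+\infty$ and $s_{k+1}=m_k-1$ for infinitely many $k$. This contradicts the last inequality. So $\{s_n\}$ and $\{x_n\}$ are bounded.

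It follows that the means of the first two terms in the bracket of (16) tend to zero. Moreover, $\mathcal M_k[D(x_{n+1},w)]\ge D(\bar x_k,w)$ by convexity. Letting $k\to\infty$ proves (15). □

The set $\mathcal S$ is closed and convex, being the zero set of a maximal monotone operator. For the rest of this section, put

$$u=\Pi_{\mathcal S}w$$

and fix any $p^*\in N_C(u)$ with $-p^*\in A(u)$. Then $(u,-\langle p^*,\cdot-u\rangle)$ is a test pair whose function is nonnegative on $C$. Its gap function is

$$G(\beta)=\sup_{\|x-u\|\le1}\{\langle p^*,x-u\rangle-\beta\Psi(x)\}.\tag{17}$$

**Theorem 3.1** *Let $X$ be smooth and uniformly convex, let $A$ and $A+N_C$ be maximal monotone, and let $\mathcal S\ne\emptyset$. Let $\{x_n\}$ be generated by Iterative Method 3.1. If the function (17) satisfies (G), then $\{x_n\}$ converges in norm to $\Pi_{\mathcal S}w$.*

*Proof* By Proposition 3.3, the sequences $\{x_n\}$ and $\{\bar x_k\}$ are bounded. Choose a subsequence of $\{\bar x_k\}$ along which $D(\bar x_k,w)$ tends to its lower limit and which converges weakly, say to $z$.

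Let $y\in C\cap\operatorname{dom}A$, $v^*\in A(y)$ and $q^*\in N_C(y)$. Proposition 3.2 gives $z\in C$ and $\langle v^*,z-y\rangle\le0$. Since $z\in C$, we also have $\langle q^*,z-y\rangle\le0$. Thus

$$\langle0-(v^*+q^*),z-y\rangle\ge0.$$

The maximality of $A+N_C$ now gives $z\in\mathcal S$. By weak lower semicontinuity and the definition of $u$,

$$\liminf_{k\to\infty}D(\bar x_k,w)\ge D(z,w)\ge D(u,w).$$

Hence (15) gives $D(u,x_k)\to0$, and so $\|x_k-u\|\to0$. □

The first corollary covers the assumptions of [11, Theorem 3.2]. Write $t_n=\lambda_1+\dots+\lambda_n$.

**Corollary 3.1** *Assume (H1), (2) and $\sum\lambda_n=+\infty$. Then (5) converges in norm to $\Pi_{\mathcal S}w$ for every $\{\varepsilon_n\}$ satisfying (P1). One admissible choice is $\varepsilon_n=1/t_n$.*

*Proof* We first check (P2). If $C\ne X$, projecting a point outside $C$ onto $C$ produces $y\in C$ and a nonzero $q^*\in N_C(y)$. By (7), $\Psi\le\frac L2\|\cdot-y\|^2$. Therefore

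$$\Psi^*(q^*/\beta)-\sigma_C(q^*/\beta)=\sup_x\{\langle q^*/\beta,x-y\rangle-\Psi(x)\}\ge\frac{\|q^*\|^2}{2L\beta^2}.$$

So (2) implies $\sum\lambda_n/\beta_n<+\infty$, and (P2) follows.

Next, dropping the constraint in (17) gives

$$G(\theta\beta_n)\le\theta\beta_n\Big[\Psi^*\Big(\frac{p^*}{\theta\beta_n}\Big)-\sigma_C\Big(\frac{p^*}{\theta\beta_n}\Big)\Big].$$

Since $p^*/\theta\in R(N_C)$, assumption (2) gives $\sum\lambda_nG(\theta\beta_n)<+\infty$, and (G) follows. Finally, $\sum\lambda_n/t_n=+\infty$ by the Abel–Dini theorem. □

If the anchor vanishes slowly enough, no growth assumption on $\Psi$ near $C$ is needed.

**Corollary 3.2** *Assume (H1), $\sum\lambda_n=+\infty$ and $\beta_n\to+\infty$. There is a positive sequence $\delta_n\downarrow0$, depending on the problem and on $\{\lambda_n\},\{\beta_n\}$, such that (5) converges in norm to $\Pi_{\mathcal S}w$ whenever $\varepsilon_n\downarrow0$ and $\varepsilon_n\ge\delta_n$.*

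*Proof* Take $\delta_n=\max\{1/t_n,\ \sup_{m\ge n}G(\theta\beta_m)^{1/2}\}$. This sequence decreases to zero by Lemma 2.2. If $\varepsilon_n\ge\delta_n$, then $\sum\lambda_n\varepsilon_n=+\infty$ and $G(\theta\beta_n)/\varepsilon_n\le\delta_n\to0$. □

We say that $\Psi$ has *growth of order $r>1$ at $u$* if, for some $\kappa>0$, the inequality $\Psi(x)\ge\kappa\operatorname{dist}(x,C)^r$ holds in a neighborhood of $u$.

**Corollary 3.3** *Let $\{x_n\}$ be generated by Iterative Method 3.1, and let $\Psi$ have growth of order $r>1$ at $u$. Then $x_n\to u$ in norm if*

$$\mathcal M_k\big[\beta_n^{-1/(r-1)}/\varepsilon_n\big]\to0.\tag{18}$$

*In particular, this holds if $\beta_n\varepsilon_n^{\,r-1}\to+\infty$.*

*Proof* Suppose the growth inequality holds for $\|x-u\|\le\delta$, where $0<\delta\le1$. By concavity, the supremum in (17) is at most $\delta^{-1}$ times the supremum over this smaller ball. Also, $\langle p^*,x-u\rangle\le\|p^*\|\operatorname{dist}(x,C)$. Hence

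$$G(\beta)\le\delta^{-1}\sup_{d\ge0}\{\|p^*\|d-\beta\kappa d^r\}=K\beta^{-1/(r-1)}$$

for a constant $K$. So (18) implies (G). □

*Remark 3.3* Take

$$\lambda_n=\frac{n^{-a}}L,\qquad\beta_n=n^b,\qquad\varepsilon_n=\frac1{\log(n+1)},\qquad0<b\le a\le1.$$

For spaces and penalties as in (H1), this choice works for every growth order $r$, which need not be known. By the Łojasiewicz inequality, it covers all such penalties that are semialgebraic on a finite-dimensional space. By comparison, (2) requires $a+b>1$ whenever $C\ne X$. In $L^p$, the same choice meets the step size condition of (H2) if $b<a/\max\{2,p\}$.

*Remark 3.4* Suitable parameters exist in every smooth uniformly convex space, for every penalty of at most quadratic growth. Proceed in stages $j=1,2,\dots$. In stage $j$, take $\beta_n=j$ and $\varepsilon_n=\max\{1/j,G(j)^{1/2}\}$. Take a constant $\lambda_n$ so small that $\rho(j\lambda_n)\le\lambda_n\varepsilon_n/j$. End the stage once its sum of $\lambda_n\varepsilon_n$ exceeds $1$. Then (P1), (P2), (H2) and (G) all hold.

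## 4 The anchored FBS method for minimization

Let $A=\partial\Phi$, where $\Phi:X\to(-\infty,+\infty]$ is proper, lower semicontinuous and convex. In this section we do not assume that $\partial\Phi+N_C$ is maximal monotone or has a zero. We assume only that

$$C\cap\operatorname{dom}\Phi\ne\emptyset\qquad\text{and}\qquad\mathcal S_\Phi:=\operatorname*{Argmin}_C\Phi\ne\emptyset.$$

Iteration (5) takes the following form.

**Iterative Method 4.1** *Given $x_1,w\in X$, and under the conditions of Iterative Method 3.1, choose $g_n\in\partial\Psi(x_n)$ and set*

$$x_{n+1}=\operatorname*{argmin}_{y\in X}\big\{D(y,x_n)+\lambda_n\varepsilon_nD(y,w)+\lambda_n\beta_n\langle g_n,y\rangle+\lambda_n\Phi(y)\big\}.$$

**Theorem 4.1** *Let $\{x_n\}$ be generated by Iterative Method 4.1, and let $u=\Pi_{\mathcal S_\Phi}w$. Suppose that (G) holds for*

$$G(\beta)=\sup_{\|x-u\|\le1}\{\Phi(u)-\Phi(x)-\beta\Psi(x)\}.\tag{19}$$

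*Then $x_n\to u$ in norm.*

*Proof* Put $f=\Phi-\Phi(u)$. Then $f\ge0$ on $C$, and $(u,f)$ is a test pair by the subdifferential inequality. Proposition 3.3 gives boundedness and (15). By Proposition 3.2, each weak cluster point $z$ of $\{\bar x_k\}$ satisfies $z\in C$ and $\Phi(z)\le\Phi(u)$. So $z\in\mathcal S_\Phi$. It follows that $\liminf D(\bar x_k,w)\ge D(u,w)$, and (15) gives $D(u,x_n)\to0$. □

*Remark 4.1* Lemma 2.2 applies to (19). Hence Corollary 3.2 and Remark 3.4 hold with $\mathcal S_\Phi$ in place of $\mathcal S$, even if no Lagrange multiplier exists. If $\partial\Phi+N_C$ is maximal monotone, then $\mathcal S=\mathcal S_\Phi$ and Corollary 3.1 applies. It gives norm convergence without the three additional assumptions of [11, Theorem 4.1]: weak continuity of $J$, an upper bound on $\beta_{n+1}-\beta_n$, and a positive lower bound on $\lambda_n\beta_n$.

## 5 Sharpness of the gap condition

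We now show that (G) cannot be weakened using only the decay rate of $G$.

Let $\omega:(0,+\infty)\to(0,+\infty)$ be convex, with

$$\lim_{\beta\to\infty}\omega(\beta)=0,\qquad\liminf_{\beta\to\infty}\beta\omega(\beta)>0.$$

Such a function is nonincreasing. The second requirement reflects the smoothness of $\Psi$: by (7), the function (17) satisfies $G(\beta)\ge\|p^*\|^2/(2L\beta)$ for large $\beta$.

Fix $L>0$. Let $\mathcal P(\omega)$ be the class of all data $(X,c,A,\Psi,w)$ satisfying our standing assumptions and the following two conditions.

* Inequality (3) holds and $\nabla\Psi$ is $L$-Lipschitz.
* For some choice of $p^*$ in (17) and some $K>0$, one has $G(\beta)\le K\omega(\beta/K)$ for all large $\beta$.

**Theorem 5.1** *Let the positive parameters satisfy $\sup\lambda_n\beta_n<2/L$. Suppose that $\{\beta_n\}$ is nondecreasing with limit $+\infty$ and $\{\varepsilon_n\}$ is nonincreasing with limit $0$. The following are equivalent.*

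(i) *For all data in $\mathcal P(\omega)$ and every $x_1$, the sequence (5) converges in norm to $\Pi_{\mathcal S}w$.*

(ii) *$\sum\lambda_n\varepsilon_n=+\infty$, and $\mathcal M_k[\omega(s\beta_n)/\varepsilon_n]\to0$ for every $s>0$.*

*Proof* (ii) ⇒ (i). Taking $s=\theta/K$ gives (G), so Theorem 3.1 applies.

(i) ⇒ (ii). First take $X=\mathbb R$, $c=1$, $A=0$, $\Psi=0$, $w=0$ and $x_1=1$. Then $x_{n+1}=1/P_n$. So (i) forces $P_n\to+\infty$, that is, $\sum\alpha_n=+\infty$.

Now fix $s>0$. Define $\varphi(0)=0$ and $\varphi(p)=|p|\,\omega(s/|p|)$ for $p\ne0$. On $(0,+\infty)$ this function is nondecreasing, and it is convex because it is a perspective of a convex function. Moreover, $\varphi(p)=o(|p|)$ as $p\to0$. Thus $\varphi$ is convex on $\mathbb R$ and $\varphi'(0)=0$.

On the Euclidean plane, put

$$F(p,q)=\varphi(p)+|q+\varphi(p)|+\frac{p^2+q^2}{2L}=\max\{q+2\varphi(p),-q\}+\frac{p^2+q^2}{2L},$$

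and let $\Psi=F^*$. The function $F$ is $1/L$-strongly convex and $F(0)=0$. Hence $\nabla\Psi$ is $L$-Lipschitz, $\Psi\ge0$, and

$$C=\partial F(0)=\{0\}\times[-1,1].$$

Take $c=1$, $w=0$ and $A\equiv(-1,0)$, the gradient of a linear function. Then $A+N_C$ is maximal monotone, $\mathcal S=C$, $u=0$ and $p^*=(1,0)$. Furthermore,

$$G(\beta)\le\beta F(1/\beta,0)=2\omega(s\beta)+\frac1{2L\beta}.$$

So these data belong to $\mathcal P(\omega)$.

Write $x_n=(a_n,b_n)$ and $\nabla\Psi(x_n)=(p_n,q_n)$. Iteration (5) becomes

$$(1+\alpha_n)a_{n+1}=a_n+\lambda_n-\lambda_n\beta_np_n,\qquad(1+\alpha_n)b_{n+1}=b_n-\lambda_n\beta_nq_n.\tag{20}$$

By (i), $x_n\to0$, and hence $(p_n,q_n)\to0$. We have $x_n\in\partial F(p_n,q_n)$. If $q_n+\varphi(p_n)\ne0$, this forces $b_n=\pm1+q_n/L$, which is impossible for large $n$. So there is $N$ such that $q_n=-\varphi(p_n)$ for all $n\ge N$.

Let $\ell_n$ be the right derivative of $\varphi$ at $1/\beta_n$. The sequence $\{\ell_n\}$ is nonnegative and nonincreasing. Convexity gives

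$$\beta_n\varphi(p_n)\ge\omega(s\beta_n)+\ell_n(\beta_np_n-1).$$

Multiply by $\lambda_n$ and use (20). With $y_n=b_n+\ell_na_n$, we obtain for $n\ge N$

$$\begin{aligned}\lambda_n\omega(s\beta_n)&\le(1+\alpha_n)(b_{n+1}+\ell_na_{n+1})-y_n\\&\le(1+\alpha_n)y_{n+1}-y_n+(1+\alpha_n)(\ell_n-\ell_{n+1})|a_{n+1}|.\end{aligned}$$

Multiplying by $P_{n-1}/P_k$ and summing gives

$$\frac1{P_k}\sum_{n=N}^k\lambda_nP_{n-1}\omega(s\beta_n)\le y_{k+1}-\frac{P_{N-1}}{P_k}y_N+\sum_{n=N}^k\frac{P_n}{P_k}(\ell_n-\ell_{n+1})|a_{n+1}|.$$

The first two terms on the right tend to zero. So does the third, by dominated convergence, since $\sum(\ell_n-\ell_{n+1})<+\infty$. This proves $\mathcal M_k[\omega(s\beta_n)/\varepsilon_n]\to0$. □

**Corollary 5.1** *Let the parameters be as in Theorem 5.1, and let $r\ge2$. Consider all problems satisfying (H1) in which $\Psi$ has growth of order $r$ at $\Pi_{\mathcal S}w$. Iteration (5) converges in norm to $\Pi_{\mathcal S}w$ for all these problems and all starting points if and only if $\sum\lambda_n\varepsilon_n=+\infty$ and (18) holds.*

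*For $\lambda_n=n^{-a}/L$, $\beta_n=n^b$ and $\varepsilon_n=n^{-e}$, with $0<b\le a$ and $e>0$, this criterion is*

$$a+e\le1\qquad\text{and}\qquad(r-1)e<b.$$

*Proof* Sufficiency is Corollary 3.3. For necessity, use the two examples of the preceding proof, with $s=1$ and $\omega(\beta)=\beta^{-1/(r-1)}$. We only need to check that the second example has growth of order $r$.

Put $r'=r/(r-1)\le2$. Then $\varphi(p)=|p|^{r'}$. So there is $K>0$ with $F(\xi)\le\sigma_C(\xi)+K\|\xi\|^{r'}$ for $\|\xi\|\le1$. Let $d=\operatorname{dist}(x,C)\in(0,2K]$. Let $\nu$ be the unit vector pointing from the projection of $x$ onto $C$ towards $x$. With $t=(d/2K)^{r-1}\le1$,

$$\Psi(x)\ge t\langle\nu,x\rangle-F(t\nu)\ge td-Kt^{r'}=\tfrac12(2K)^{1-r}d^r.$$

For the power laws, $\sum\lambda_n\varepsilon_n$ diverges exactly when $a+e\le1$. The sequence averaged in (18) is $n^{e-b/(r-1)}$. It tends to zero if $(r-1)e<b$, and it is at least $1$ otherwise. □

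*Remark 5.1* No single choice of parameters as in Theorem 5.1 gives convergence to $\Pi_{\mathcal S}w$ for all smooth penalties. Indeed, the function

$$\omega(\beta)=\frac1\beta+\sup_n\varepsilon_n\max\{0,2-\beta/\beta_n\}$$

is admissible and satisfies $\omega(\beta_n)\ge\varepsilon_n$, so (ii) fails. The dependence of $\delta_n$ on the problem in Corollary 3.2 is therefore unavoidable.

## 6 Additional result

The same estimates remove assumption (2), and the square summability of the steps, from Theorems 3.2 and 3.3 of [11]. For related Hilbert space methods, convergence without such summability is known under compactness or strong monotonicity assumptions [8, 19].

**Theorem 6.1** *Assume (H1), (P2), $\lambda_n\to0$ and $\sum\lambda_n=+\infty$. Let $\{x_n\}$ be generated by the original iteration (4), and put $z_k=t_k^{-1}\sum_{n=1}^k\lambda_nx_n$.*

(i) *Every weak sequential cluster point of $\{z_k\}$ belongs to $\mathcal S$.*

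(ii) *If $A$ is strongly monotone, then $\{x_n\}$ converges in norm to the unique solution.*

*Proof* Under (H1), the derivations of (11) and (12) remain valid with $\alpha_n=0$.

(i) Let $y\in C\cap\operatorname{dom}A$ and $v^*\in A(y)$. Choose $\tau\in(0,1)$ so that $\kappa:=\frac12-\frac{L\bar\mu}{4(1-\tau)}>0$. Convexity and (7) give

$$\langle g_n,y-x_{n+1}\rangle\le-\tau\Psi(x_n)-\frac{1-\tau}L\|g_n\|^2+\|g_n\|\|d_n\|\le-\tau\Psi(x_n)+\frac{L\|d_n\|^2}{4(1-\tau)}.$$

Insert this in (12). Use the monotonicity of $A$ and the bound $\lambda_n|\langle v^*,d_n\rangle|\le\kappa\|d_n\|^2+\lambda_n^2\|v^*\|^2/(4\kappa)$. The result is the following form of [11, Proposition 3.2]:

$$D(y,x_{n+1})-D(y,x_n)+\lambda_n\langle v^*,x_n-y\rangle+\tau\mu_n\Psi(x_n)\le\frac{\lambda_n^2\|v^*\|^2}{4\kappa}.\tag{21}$$

Since $\sum_{n\le k}\lambda_n^2=o(t_k)$, summation gives

$$\limsup_{k\to\infty}\Big[\langle v^*,z_k-y\rangle+\frac\tau{t_k}\sum_{n=1}^k\mu_n\Psi(x_n)\Big]\le0.\tag{22}$$

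Let $R_k=\max_{n\le k+1}\|x_n-y\|$. Summing (21) also gives $\frac12R_k^2\le D(y,x_1)+\|v^*\|R_kt_k+O(t_k)$. Hence $R_k=O(t_k)$.

Suppose $z_{k_j}\rightharpoonup z$. By (22), $\langle v^*,z-y\rangle\le0$, and there is $K$ with $t_k^{-1}\sum_{n\le k}\mu_n\Psi(x_n)\le K$ for all $k=k_j$.

To prove $z\in C$, assume $C\ne X$ and fix $B>0$. Form $z_k'$ from $z_k$ by replacing $x_n$ with $y$ whenever $\beta_n\le B$. By (P2) and dominated convergence,

$$\|z_k-z_k'\|\le\sum_{n\le k,\ \beta_n\le B}\lambda_n\frac{R_n}{t_k}\to0.$$

Convexity gives $\Psi(z'_{k_j})\le K/B$. Thus $\Psi(z)\le K/B$ for every $B$, and $z\in C$. Since $(y,v^*)$ was arbitrary, maximality gives $z\in\mathcal S$, as in Theorem 3.1.

(ii) Let $a>0$ be the modulus of strong monotonicity, $u$ the solution, and $G$ the function (17). Put $s_n=D(u,x_n)$, $r_n=\|x_{n+1}-u\|$ and $G_n=G(\theta\beta_n)$. Strong monotonicity gives

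$$\langle v_n^*,x_{n+1}-u\rangle\ge-\langle p^*,x_{n+1}-u\rangle+ar_n^2.$$

By (10) and (11), therefore,

$$s_{n+1}-s_n\le\lambda_n\big[G_n(1+r_n)-ar_n^2\big]\le\lambda_n\big[H_n-\tfrac a2r_n^2\big],\qquad H_n=G_n+\frac{G_n^2}{2a}.$$

Fix $\eta>0$. Choose $r_0>0$ such that $\|x-u\|<r_0$ implies $D(u,x)<\eta$, and put $\delta=ar_0^2/4$. The sequence $E_n=\lambda_nH_n\mathbf 1_{\{H_n>\delta\}}$ is summable by Lemma 2.2 and (P2). (If $C=X$, then $G=0$.) Whenever $s_{n+1}\ge\eta$, we have $r_n\ge r_0$, and so

$$s_{n+1}\le s_n-\delta\lambda_n+E_n.$$

Since $\sum\lambda_n=+\infty$, there are arbitrarily large $N$ with $s_N<\eta$. For such $N$, induction gives $s_n\le\eta+\sum_{m=N}^{n-1}E_m$ for all $n\ge N$. Hence $\limsup s_n\le\eta$. As $\eta$ is arbitrary, $x_n\to u$. □

*Remark 6.1* Part (i) does not assert that cluster points exist. They do exist, for example, if $\operatorname{dom}A$ is bounded. Condition (P2) cannot simply be omitted. Take $X=\mathbb R$, $c=1$, $A\equiv-1$, $\Psi(x)=x^2/2$, $\beta_n=1$ and $x_1=1$. Then $x_n=1$ for all $n$, whereas $\mathcal S=\{0\}$. This example also shows that [11, Proposition 5.1], which uses $\beta_n=1$, does not hold as stated.

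## 7 Concluding remarks

Under the assumptions of [11], adding an anchor term that satisfies (P1) turns a statement about weak cluster points of averages into norm convergence of the iterates to an identified solution. With the smaller steps of (H2), the conclusion extends to all smooth uniformly convex spaces. The Fenchel conjugate assumption can be replaced by the local condition (G).

Theorem 5.1 shows that (G) is sharp over classes of problems, for monotone anchor and penalty parameters. It does not say that (G) is necessary for each individual problem. We have not determined whether the step size restriction in (H2) is optimal.
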